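# Nearly Dimension-Free Mixing of Hadamard–Langevin and Gibbs Samplers for the Bayesian Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two samplers for a posterior on $\mathbb R^d$ with a Laplace prior and a log-concave likelihood: the Hadamard–Langevin diffusion and the Gibbs sampler of the Bayesian lasso. Both run on the same lifted distribution, which need not be log-concave. We prove that both have relaxation time $O(I+\log 2d)$, where $I$ is the Kullback–Leibler divergence of the posterior from the prior. No smoothness, conditioning or sparsity is assumed, and the linear dependence on $I$ is optimal.

For linear regression with $n$ observations, bounded data and unknown noise variance, it follows that the two-block Gibbs sampler reaches accuracy $\epsilon$ from an explicit start in $O(n\log(nd)\log(nd/\epsilon))$ iterations. The best earlier bound we know of is of order $d^2(d\log d+n\log n)^2$, from a warm start.

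## 1 Introduction

The object of this paper is the posterior distribution

$$
\nu(dx)=\frac1Z e^{-G(x)}\mu(dx),\qquad\text{where}\qquad \mu(dx)=\Big(\frac\lambda2\Big)^d e^{-\lambda\|x\|_1}dx, \tag{1.1}
$$

and $G:\mathbb R^d\to\mathbb R$ is a convex negative log-likelihood. For least squares this is the Bayesian lasso [PC08]. It is a standard model in sparse regression and imaging, where $d$ is often far larger than the number of observations $n$.

The usual way around the non-smooth prior is to write it as a Gaussian scale mixture [AM74]. Equivalently, one factorizes $x=u\odot v$ entrywise [Hof17] and samples

$$
\Pi(du,dv)\propto\Big(\prod_{i=1}^d u_i\Big)\exp\Big(-\frac\lambda2(|u|^2+|v|^2)-G(u\odot v)\Big)du\,dv \tag{1.2}
$$

on $(0,\infty)^d\times\mathbb R^d$. Under $\Pi$, the product $u\odot v$ has law $\nu$. Park and Casella [PC08] alternate between the conditional laws of $u$ and $x$. Cheltsov, Cornalba, Poon and Shardlow [CCPS24] run the Langevin diffusion of $\Pi$.

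Both samplers are geometrically ergodic under suitable assumptions [KH13, CCPS24], but the dependence of their rates on $d$ has remained open. For the diffusion we know of no explicit rate. For the two-block Gibbs sampler of [RSKZ19], Lee and Zhang [LZ24] proved a mixing time of $O(d^2(d\log d+n\log n)^2\log(\eta/\epsilon))$ from an $\eta$-warm start. Cui and Qin [CQ25] gave bounds polynomial in $n$ and $d$ for related samplers with other likelihoods.

We show that no power of $d$ is needed. The results are these.

1. **Spectral gap:** For every convex $G$, both samplers have relaxation time $O(\mathrm{KL}(\nu\|\mu)+\log 2d)$. Time for the diffusion is measured in units of $1/\lambda$.
2. **Optimality:** A least squares problem with two equal columns attains the linear dependence on $\mathrm{KL}(\nu\|\mu)$.
3. **Isoperimetry:** We prove an isoperimetric inequality for $\nu$ in the position-dependent geometry of the samplers. It becomes stronger on small sets, which keeps the cost of a cold start low.
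4. **Regression:** With bounded data and fixed hyperparameters, the mixing time is $O(n\log(nd)\log(nd/\epsilon))$, however correlated the design is. For the Gibbs sampler this includes unknown noise variance.

Sections 2 to 4 state the results, and Section 5 discusses their scope. Section 6 outlines the argument. Sections 7 to 9 and the appendix contain the proofs.

## 2 Hadamard–Langevin and Gibbs Samplers under Convexity

Throughout, $C$ is a universal constant that may change from line to line, and $|\cdot|$ is the Euclidean norm. We use the same symbol for a law and its density.

**Assumption 2.1.** The function $G:\mathbb R^d\to\mathbb R$ is convex, $Z<\infty$, and the *information gain* $I:=\mathrm{KL}(\nu\|\mu)$ is finite.

In the variables $(u,x)$, the density of $\Pi$ is proportional to $\exp(-\frac\lambda2\sum_i(u_i^2+x_i^2/u_i^2)-G(x))$. One step of the **Gibbs sampler** draws $u$ given $x$, and then a new $x$ given $u$. In the first draw the $u_i^{-2}$ are independent inverse Gaussian variables. The second draw is Gaussian when $G$ is quadratic.

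The resulting kernel $P$ on $\mathbb R^d$ is a conditional expectation composed with its adjoint. It is therefore $\nu$-reversible and positive semidefinite, with Dirichlet form

$$
\mathcal E_P(f):=\langle f,f-Pf\rangle_{L^2(\nu)}=\mathbb E_\Pi\operatorname{Var}(f(x)\mid u).
$$

The **Hadamard–Langevin diffusion** is

$$
\begin{aligned}
dU_t&=\big(1/U_t-\lambda U_t-V_t\odot\nabla G(U_t\odot V_t)\big)dt+\sqrt2\,dW_t,\\
dV_t&=\big(-\lambda V_t-U_t\odot\nabla G(U_t\odot V_t)\big)dt+\sqrt2\,dW_t',
\end{aligned}
$$

with independent Brownian motions $W,W'$ and an entrywise reciprocal. To cover non-smooth $G$, we define it as the $\Pi$-symmetric semigroup of the form

$$
\mathcal E(F):=\int|\nabla F|^2\,d\Pi,
$$

closed from the bounded $C^1$ functions with bounded gradient. The *relaxation time* of either sampler is the inverse of its spectral gap.

**Theorem 2.2 (Spectral Gap).** *Under Assumption 2.1, for all $f\in L^2(\nu)$ and all $F$ in the domain of $\mathcal E$,*

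$$
\operatorname{Var}_\nu f\le C(I+\log 2d)\,\mathcal E_P(f),\qquad \operatorname{Var}_\Pi F\le \frac C\lambda(I+\log 2d)\,\mathcal E(F).
$$

Section 8 proves this theorem. If the parameter and the data are drawn from the Bayesian model, the mean of $I$ is their mutual information. For the linear model $y\sim N(Ax,\sigma^2\mathrm{Id})$, the mutual information is at most $\frac12\log\det(\mathrm{Id}+2AA^\top/(\lambda\sigma)^2)$, because Gaussians maximize entropy at fixed covariance.

**Proposition 2.3 (Lower Bound).** *Let $d\ge2$, $\lambda=1$, $R\ge1$ and $G(x)=(x_1+x_2-2R)^2/(2R)$. Then $I\le3R$, and both samplers have relaxation time at least $R/18$.*

The proof is in Section 9. Hence, for $I_0\ge\max(3,\log2d)$, the worst relaxation time among posteriors with $I\le I_0$ is $\Theta(I_0)$.

## 3 Isoperimetry and Runtime Complexity

Two points produce similar Gibbs updates when they are close in the following sense:

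$$
D(x,y):=\lambda\sum_{i=1}^d c(x_i,y_i),\qquad c(a,b):=\frac{(a-b)^2}{|a|+|b|},\qquad c(0,0):=0.
$$

The function $c$ is continuous and satisfies $c(a,b)\le|a-b|$. We also need the Rényi version of the information gain, and a non-increasing profile built from it:

$$
B:=\log\int\frac{d\nu}{d\mu}\,d\nu\in[I,\infty],\qquad \Gamma(L):=\min\Big\{I,\frac BL\Big\}+\log2d.
$$

**Theorem 3.1 (Isoperimetric Inequality).** *Let Assumption 2.1 hold. Let $S_1,S_2,S_3$ be a Borel partition of $\mathbb R^d$ such that $D(x,y)\ge1$ for all $x\in S_1$ and $y\in S_2$. If $\nu(S_1)=e^{-L}\in(0,\frac12]$, then*

$$
\nu(S_1)\le C\sqrt{\Gamma(L)}\;\nu(S_3).
$$

This is proved in Section 7. The decay of $\Gamma$ gives the next bound, proved in Section 8.

**Theorem 3.2 (Mixing Time).** *Let Assumption 2.1 hold with $B<\infty$. Start either sampler from a law whose $\chi^2$-divergence from its target is at most $e^\Lambda-1$. For $\epsilon\in(0,1)$, put*

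$$
T=C\Big[(B+\log2d)\log\frac{2+\Lambda}\epsilon+\Lambda\log2d\Big].
$$

*After $k\ge T$ Gibbs steps, or time $t\ge T/\lambda$ of the diffusion, the $\chi^2$-divergence is at most $\epsilon^2$. In particular, the total variation distance is at most $\epsilon$.*

In regression, $B$ and $\Lambda$ have the same upper bound. Using the spectral gap alone would give a mixing time quadratic in that bound.

## 4 Application to Sparse Regression

Suppose that $G\in C^2$, $G\ge0$ and $0\preceq\nabla^2G\preceq H$ for a fixed matrix $H$. Let $\widehat G(x)=G(0)+\langle\nabla G(0),x\rangle+\frac12x^\top Hx$.

We initialize as follows. Draw the $u_i^2$ independently from their prior, the exponential law with mean $2/\lambda$. Then draw $x$ from the Gaussian density proportional to $\exp(-\widehat G(x)-\frac\lambda2\sum_i x_i^2/u_i^2)$, and set $v=x/u$.

**Corollary 4.1 (Smooth Losses).** *Put*

$$
B_0=G(0)+\tfrac12\log\det(\mathrm{Id}+2H/\lambda^2).
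$$

*Then $I\le B\le B_0$. From the initialization above, the conclusion of Theorem 3.2 holds with*

$$
T=C(B_0+\log2d)\log\frac{2d(1+B_0)}\epsilon. \tag{4.1}
$$

For example, let the design $A\in\mathbb R^{n\times d}$ satisfy $\|A\|_F^2\le nd$. For logistic regression, probit regression, and least squares with $|y|^2\le2n$, we may take $H=A^\top A$, and $G(0)\le n$. Concavity of the logarithm gives

$$
B_0\le n+\frac n2\log(1+2d/\lambda^2).
$$

Conversely, Proposition 2.3 with $R=n/4$ is the least squares problem with $y_j=1$, $A_{j1}=A_{j2}=2/n$ and all other entries zero. For $n\ge4$ its relaxation time is at least $n/72$. The upper bound is therefore optimal up to logarithmic factors.

We next let the noise variance be unknown. The model of [PC08] is

$$
y\sim N(A\beta,\sigma^2\mathrm{Id}),\qquad \beta\sim N(0,\sigma^2\operatorname{diag}\tau),
$$

where the $\tau_i$ are independent exponential variables with mean $2/\lambda^2$. We give $\sigma^{-2}$ an independent gamma prior with shape $a_0>0$ and rate $b_0>0$. The two-block sampler of [RSKZ19] alternates between $\tau$ and the pair $(\beta,\sigma)$.

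**Corollary 4.2 (Unknown Variance).** *Start the two-block sampler with $\tau$ drawn from its prior. Define $T$ by (4.1) with*

$$
B_0=\Big(a_0+\frac n2\Big)\log\Big(1+\frac{|y|^2}{2b_0}\Big)+\frac12\log\det\Big(\mathrm{Id}+\frac{2A^\top A}{\lambda^2}\Big).
$$

*After $k\ge T$ iterations, the law of $(\beta,\sigma)$ is within total variation distance $\epsilon$ of the posterior.*

For bounded data and fixed hyperparameters, $B_0=O(n\log(nd))$. When $d\ge n$, an iteration costs $O(n^2d)$ operations [BCM16]. The total cost is then $\widetilde O(n^3d)$, which is nearly linear in the number of covariates.

## 5 Discussion

**Comparison with Euclidean isoperimetry.** E. Milman [Mil09] showed that concentration implies isoperimetry for log-concave measures. This allows isoperimetry to be transferred from a reference measure to a nearby log-concave one [BM13], and Theorem 3.1 follows the same principle. A Euclidean inequality is not enough for our purpose, however. At the origin, $D\le1$ only guarantees a Euclidean radius of order $1/(\lambda\sqrt d)$, and using this radius everywhere costs a factor $d$ in the relaxation time. We therefore work with $D$ directly, through triangular transport maps. Such maps were applied to Gibbs samplers for strongly log-concave joint laws in [ALZ24].

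**What is left open.** The additive $\log2d$ is absent when $G=0$, and we do not know whether it is ever needed. We analyze the diffusion in continuous time only. Corollary 4.2 concerns the joint update of $(\beta,\sigma)$, and does not cover the three-block scheme that updates them separately. Our lower bound is for known variance.

## 6 Overview of the Proofs

To compare a set $S_1$ with its surroundings, we couple a point $X$ drawn from $\nu$ restricted to $S_1$ with a point $Y$ drawn from $\nu$. We then follow the segment $X_t=(1-t)X+tY$. Both points are images of one draw from the prior under Knothe's triangular maps [Kno57]. This coupling has two useful properties.

First, the law of $X_t$ has bounded density with respect to $\nu$. The bound improves when coordinates change sign, because the $\ell_1$ norm is then strictly below its linear interpolation. Second, the prior is a product measure, so the chain rule for entropy bounds $\mathbb E\,D(X,Y)$ one coordinate at a time, as in Talagrand [Tal96].

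The difficulty is that $D$ is singular where coordinates vanish, so a segment might cross $S_3$ very quickly. Near $t=0$ we compensate by weighting time with $t^{-1/2}$. At later times a fast crossing requires sign changes, and the improved density bound pays for them.

Theorem 3.1 then gives the conductance of the Gibbs sampler. The diffusion inherits the result, since both conditional laws used by the Gibbs sampler satisfy Poincaré inequalities with universal constants.

The substitution $(u,v)\mapsto\sqrt\lambda(u,v)$ preserves $I$, $B$ and $D$, and rescales $\mathcal E$ by $\lambda$. **In Sections 7 and 8 we therefore take $\lambda=1$.**

## 7 Triangular Transport – Proof of Theorem 3.1

For $x,y\in\mathbb R^d$ and $t\in[0,1]$, write

$$
x_t=(1-t)x+ty,\qquad \Delta_t=(1-t)\|x\|_1+t\|y\|_1-\|x_t\|_1.
$$

The function $t\mapsto\Delta_t$ is nonnegative and concave, and $\Delta_0=0$. Convexity of $G$ gives

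$$
\nu(x)^{1-t}\nu(y)^t\le e^{-\Delta_t}\nu(x_t). \tag{7.1}
$$

### 7.1 Entropy of Dominated Laws

**Lemma 7.1.** *If $L\ge\log2$ and $\rho\le e^L\nu$ is a probability density, then $\mathrm{KL}(\rho\|\mu)\le CL\,\Gamma(L)$.*

*Proof.* Let $r=\log(d\nu/d\mu)$, a concave function. We have $\mathrm{KL}(\rho\|\mu)\le L+\mathbb E_\rho r$. By Jensen's inequality, $\mathbb E_\rho r\le\log\mathbb E_\rho e^r\le L+B$. It remains to show that $\mathbb E_\rho r\le CL(1+I)$.

For $s\ge0$ we have $\nu(r\le-s)=\int_{r\le-s}e^r\,d\mu\le e^{-s}$. Hence $\mathbb E_\nu r_+\le I+1$. Put $\Phi(s)=\nu(r\ge s)$ and $s_0=4(I+1)$. Then $\Phi(-1)\ge\frac12$ and $\Phi(s_0)\le\frac14$.

Marginals of log-concave functions are log-concave [Pre73]. Applying this to $\nu(x)\mathbf 1\{r(x)\ge s\}$ shows that $\Phi$ is log-concave. Thus $\Phi(s)\le2^{-(s-s_0)/(s_0+1)}$ for $s\ge s_0$, and

$$
\mathbb E_\rho r\le\int_0^\infty\min\{1,e^L\Phi(s)\}\,ds\le s_0+\frac{(s_0+1)(L+1)}{\log2}.\qquad\square
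$$

### 7.2 The Coupling

**Proposition 7.2.** *Let $L\ge\log2$, and let $\rho\le e^L\nu$ be a continuous positive probability density. There is a coupling of $X\sim\rho$ and $Y\sim\nu$ such that, for every $t\in[0,1]$ and Borel set $S$,*

$$
\mathbb E\big[e^{\Delta_t}\mathbf 1_S(X_t)\big]\le e^{(1-t)L}\nu(S), \tag{7.2}
$$

*and*

$$
\mathbb E\,D(X,Y)\le CL\,\Gamma(L). \tag{7.3}
$$

*Proof.* An integrable log-concave density decays exponentially. By dominated convergence, the conditional densities $\rho_i(\cdot\mid x_{<i})$ and $\nu_i(\cdot\mid x_{<i})$ of the $i$th coordinate are therefore continuous and positive.

Let $m(s)=e^{-|s|}/2$. Define $T_i(z_1,\dots,z_i)$ recursively, so that $z_i\mapsto T_i$ is the increasing map from $m$ to $\rho_i(\cdot\mid T_{<i})$. Define $\widetilde T$ in the same way from $\nu$. Draw $z\sim\mu$, and set $X=T(z)$ and $Y=\widetilde T(z)$.

As functions of $z_i$, both $T_i$ and $\widetilde T_i$ are $C^1$ bijections of $\mathbb R$ with positive derivatives. Moreover,

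$$
\mu(z)=\rho(X)\prod_i\partial_iT_i=\nu(Y)\prod_i\partial_i\widetilde T_i.
$$

Take the geometric mean of these two expressions with weights $1-t$ and $t$. By (7.1) and the arithmetic–geometric mean inequality,

$$
e^{\Delta_t}\mu(z)\le e^{(1-t)L}\,\nu(X_t)\prod_i\partial_i\big((1-t)T_i+t\widetilde T_i\big).
$$

Multiply by $\mathbf 1_S(X_t)$ and integrate. One-dimensional substitutions in the order $z_d,\dots,z_1$ give (7.2).

Now take $t=\frac12$ and $S=\mathbb R^d$ in (7.2). Jensen's inequality gives

$$
\sum_i\mathbb E\big[\min(|X_i|,|Y_i|)\,\mathbf 1\{X_iY_i<0\}\big]=\mathbb E\,\Delta_{1/2}\le L/2.
$$

Apply Lemma A.1 to $T_i$ and $\widetilde T_i$ conditionally on $z_{<i}$, take expectations, and sum over $i$. By the chain rule, the conditional divergences add up to $\mathrm{KL}(\rho\|\mu)+\mathrm{KL}(\nu\|\mu)$. Therefore

$$
\mathbb E\,D(X,Y)\le C\big(\mathrm{KL}(\rho\|\mu)+\mathrm{KL}(\nu\|\mu)+L\log2d+1\big).
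$$

Lemma 7.1 applies to both $\rho$ and $\nu$, which proves (7.3). $\square$

### 7.3 The Time Needed to Cross

**Lemma 7.3.** *Let $\ell=\sqrt{D(x,y)}$ and $0\le s<s'\le\frac12$. If $D(x_s,x_{s'})\ge1$, then*

$$
\int_s^{s'}e^{\Delta_t}\frac{dt}{\sqrt t}\ge\frac1{8\ell}.
$$

*Proof.* Put $\delta=s'-s$, $\Delta=\Delta_{s'}$ and $m_i=|x_i|+|y_i|$. Let $e_i=(1-s')|x_i|+s'|y_i|-|x_{s',i}|$, so that $\sum_ie_i=\Delta$. Since $s'\le\frac12$, we have $|x_{s',i}|\ge s'm_i-e_i$. There are two cases.

- If $e_i\le s'm_i/2$, then $c(x_{s,i},x_{s',i})\le2\delta^2c(x_i,y_i)/s'$.
- Otherwise, $c(x_{s,i},x_{s',i})\le\delta m_i\le2\delta e_i/s'$.

Summing over $i$ gives $1\le2\delta^2\ell^2/s'+2\delta\Delta/s'$.

The term $e_i$ vanishes unless $x_iy_i<0$. In that case $e_i\le2s'|y_i|\le2s'c(x_i,y_i)$. Hence $\Delta\le2s'\ell^2$. With $w=\max(1,\sqrt\Delta)\,\delta\ell/\sqrt{s'}$, we obtain $1\le2w^2+2\sqrt2\,w$, and so $w\ge\frac14$.

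On the second half of $[s,s']$ we have $t\ge s'/2$, and concavity gives $\Delta_t\ge\Delta/2$. There $e^{\Delta_t}\ge\max(1,\sqrt\Delta)$. The integral is thus at least $w/(2\ell)$. $\square$

### 7.4 The Isoperimetric Inequality

*Proof of Theorem 3.1.* Put $\kappa=\nu(S_3)/\nu(S_1)$. Since $\Gamma\ge\log2$, we may assume $\kappa\le1/25$.

Choose a continuous $h_0:\mathbb R^d\to[0,1]$ within $\eta/4$ of $\mathbf 1_{S_1}$ in $L^1(\nu)$, and set $h=(1-\eta)h_0+\eta$. Then $0<h\le1$ and $\int h\,d\nu\ge\nu(S_1)$. For small $\eta>0$, the density $\rho=h\nu/\int h\,d\nu$ satisfies $\rho\le e^L\nu$ and $\rho(S_1)\ge0.99$.

Take the coupling of Proposition 7.2, and let $t_0=(\log2)/(2L)\le\frac12$. By (7.2),

$$
\mathbb P(X_{t_0}\notin S_2)\le e^{-t_0L}(1+\kappa)<0.74.
$$

The event $E=\{X\in S_1,\ X_{t_0}\in S_2\}$ therefore has probability at least $\frac14$.

On $E$, define

$$
s=\sup\{t\le t_0:X_t\in S_1\},\qquad s'=\inf\{t\in[s,t_0]:X_t\in S_2\}.
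$$

Continuity of $D$ gives $D(X_s,X_{s'})\ge1$. Hence $s<s'$, and $X_t\in S_3$ for $s<t<s'$. With $\ell=\sqrt{D(X,Y)}$, Lemma 7.3 and (7.2) yield

$$
\mathbb E\frac{\mathbf 1_E}{8\ell}\le\int_0^{t_0}\mathbb E\big[e^{\Delta_t}\mathbf 1_{S_3}(X_t)\big]\frac{dt}{\sqrt t}\le2\kappa\sqrt{t_0}.
$$

By Hölder's inequality, $\mathbb E[\mathbf 1_E/\ell]\ge\mathbb P(E)^{3/2}(\mathbb E\ell^2)^{-1/2}$. Together with (7.3), this gives

$$
1/\kappa\le128\sqrt{t_0\,\mathbb E\ell^2}\le C\sqrt{\Gamma(L)}.\qquad\square
$$

## 8 Convergence of the Samplers – Proof of Theorems 2.2 and 3.2

Given $x$, the variables $u_i$ are independent with densities $q_{|x_i|}$, where

$$
q_a(u)=\sqrt{2/\pi}\,\exp\Big(a-\frac{u^2}2-\frac{a^2}{2u^2}\Big),\qquad u>0. \tag{8.1}
$$

### 8.1 The Gibbs Sampler

**Lemma 8.1.** *If $D(x,y)\le1$, then $\|P(x,\cdot)-P(y,\cdot)\|_{\mathrm{TV}}<\frac23$.*

*Proof.* Let $a,b\ge0$ and $r^2=(a^2+b^2)/2$. Since $q_r$ integrates to one,

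$$
-\log\int\sqrt{q_aq_b}=r-\frac{a+b}2\le\frac{c(a,b)}4.
$$

The inequality uses $r^2-(a+b)^2/4=(a-b)^2/4$ and $r\ge(a+b)/2$. Also $c(|x_i|,|y_i|)\le c(x_i,y_i)$. The laws of $u$ given $x$ and given $y$ thus have Hellinger affinity at least $e^{-1/4}$. Their total variation distance is at most $\sqrt{1-e^{-1/2}}<\frac23$, and the second half of the Gibbs step cannot increase it. $\square$

The next step combines the three-set argument [Lov99], Cheeger's inequality [LS88] and the truncation used for spectral profiles [GMT06].

**Proposition 8.2.** *For every $f\in L^2(\nu)$ we have $\operatorname{Var}_\nu f\le C(I+\log2d)\,\mathcal E_P(f)$. If also $f\ge0$ and $\int f\,d\nu=1$, then*

$$
\int f^2d\nu\le C\,\Gamma(L)\,\mathcal E_P(f)+2e^L\qquad\text{for all }L\ge\log2. \tag{8.2}
$$

*Proof.* Let $\nu(S)\le e^{-L}$, and put $Q(S)=\int_SP(x,S^c)\,d\nu=\int_{S^c}P(x,S)\,d\nu$. Define

$$
S_1=\{x\in S:P(x,S^c)\le\tfrac16\},\qquad S_2=\{x\notin S:P(x,S)\le\tfrac16\},
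$$

and let $S_3$ be the rest of $\mathbb R^d$. Then $Q(S)\ge\nu(S_3)/12$. By Lemma 8.1, Theorem 3.1 applies to this partition whenever $\nu(S_1)>0$. As $\Gamma$ is non-increasing,

$$
\nu(S)\le\nu(S_1)+\nu(S_3)\le C\sqrt{\Gamma(L)}\,Q(S).
$$

Now let $g\ge0$ be square integrable with $\nu(g>0)\le e^{-L}$. Apply the last bound to $S=\{g^2>s\}$ and integrate over $s>0$. If $(x,x')$ is a stationary step of the chain, then

$$
\int g^2d\nu\le C\sqrt{\Gamma(L)}\;\mathbb E|g(x)^2-g(x')^2|\le C\Big(\Gamma(L)\,\mathcal E_P(g)\int g^2d\nu\Big)^{1/2}.
$$

Hence $\int g^2d\nu\le C\,\Gamma(L)\,\mathcal E_P(g)$.

Truncation does not increase $\mathcal E_P$. For the variance bound, take $L=\log2$, and let $g$ be the positive and then the negative part of $f$ minus its median. For (8.2), take $g=(f-e^L)_+$, and use Markov's inequality and $f^2\le g^2+2e^Lf$. $\square$

### 8.2 The Diffusion

**Lemma 8.3.** *For $F$ in the domain of $\mathcal E$,*

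$$
\mathbb E\operatorname{Var}(F\mid u)\le\mathcal E(F),\qquad\mathbb E\operatorname{Var}(F\mid x)\le26\,\mathcal E(F).
$$

*Proof.* It suffices to treat bounded $C^1$ functions with bounded gradient. Given $u$, the density of $v$ is a standard Gaussian density times a log-concave function. Every such law has Poincaré constant at most one [BL76]. This gives the first bound.

For the second, fix $x$ with nonzero coordinates. The pairs $(u_i,v_i)$ are then independent, so by tensorization of variance we may consider a single pair. Put $a=|x_i|$, and parametrize the curve $uv=x_i$ by $w=u-a/u$. Since $\sqrt{1+a^2/u^4}\le1+a/u^2$, we have $|d(u,v)/dw|\le1$.

By (8.1), $w$ has density $p=\varphi g$, where $\varphi$ is the standard normal density and

$$
g(w)=1+\frac w{\sqrt{w^2+4a}}.
$$

The factor $g$ is increasing, with $g(0)=1$ and $g<2$. The Gaussian tail beyond $|w|$ is at most $\sqrt{\pi/2}\,\varphi(w)$. Hence the mass of $p$ beyond $w$, on the side away from zero, is at most $\sqrt{2\pi}\,p(w)$.

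For bounded $h\in C^1$ with $h(0)=0$, Fubini's theorem now gives $\mathbb Eh^2\le2\sqrt{2\pi}\,\mathbb E|hh'|$. Thus $\mathbb Eh^2\le8\pi\,\mathbb E(h')^2$, and $8\pi<26$. $\square$

*Proof of Theorem 2.2.* The Gibbs bound is in Proposition 8.2. Given $F$, put $f(x)=\mathbb E[F\mid x]$. Lemma 8.3 gives $\mathbb E(F-f)^2\le26\,\mathcal E(F)$ and

$$
\mathcal E_P(f)=\mathbb E\operatorname{Var}(f\mid u)\le2\,\mathbb E\operatorname{Var}(F\mid u)+2\,\mathbb E(F-f)^2\le54\,\mathcal E(F).
$$

Since $\mathbb EF=\mathbb Ef$ and $\mathbb EF^2=\mathbb E(F-f)^2+\mathbb Ef^2$, both inequalities of Proposition 8.2 hold with $(\Pi,\mathcal E,F)$ in place of $(\nu,\mathcal E_P,f)$. $\square$

### 8.3 Mixing Time

*Proof of Theorem 3.2.* Let $f_k$ be the density of the $k$th Gibbs iterate with respect to $\nu$, and let $Y_k=\int f_k^2\,d\nu$. Then $Y_0\le e^\Lambda$. Since $0\preceq P\preceq\mathrm{Id}$,

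$$
Y_{k+1}\le Y_k-\mathcal E_P(f_k).
$$

While $Y_k\ge8$, apply (8.2) with $L=L_k:=\log(Y_k/4)$. This gives $\mathcal E_P(f_k)\ge Y_k/(C\Gamma(L_k))$, and hence

$$
L_{k+1}\le L_k-\frac1{C\,\Gamma(L_k)}.
$$

For $l\ge\log2$, the sequence $L_k$ therefore spends at most $1+Cl\,\Gamma(l)\le C(B+l\log2d)$ steps in $[l,2l)$. Sum over $l=2^j\log2\le\Lambda$. We find that $Y_k<8$ after $C(B\log(2+\Lambda)+\Lambda\log2d)$ steps.

By the spectral gap, a further $C(B+\log2d)\log(2/\epsilon)$ steps bring $Y_k-1$ below $\epsilon^2$.

For the diffusion, the relative density $F_t$ satisfies $\frac d{dt}\int F_t^2\,d\Pi=-2\mathcal E(F_t)$ for $t>0$. The same argument applies, using the inequalities from Section 8.2. $\square$

## 9 Proof of the Corollaries and the Lower Bound

### 9.1 Smooth Losses

*Proof of Corollary 4.1.* Put $\tau_i=u_i^2/\lambda$. Under the prior, the $\tau_i$ are independent with mean $2/\lambda^2$, and $x$ given $u$ is $N(0,\operatorname{diag}\tau)$. Write $\mathbb E_0$ for the prior expectation, and let $M(u)=\mathbb E_0[e^{-\widehat G(x)}\mid u]$.

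By the symmetry $x\mapsto-x$, the linear term of $\widehat G$ contributes a hyperbolic cosine, which is at least one. Hence

$$
M(u)\ge e^{-G(0)}\det(\mathrm{Id}+\operatorname{diag}(\tau)H)^{-1/2}.
$$

The determinant is affine in each $\tau_i$, so its mean is $\det(\mathrm{Id}+2H/\lambda^2)$. Jensen's inequality gives

$$
\mathbb E_0[1/M(u)]\le e^{B_0}. \tag{9.1}
$$

Since $0\le G\le\widehat G$, we have $1\ge Z\ge\mathbb E_0M\ge e^{-B_0}$. Thus $d\nu/d\mu\le e^{B_0}$, and $B\le B_0$.

The initial law has density $Ze^{G-\widehat G}/M(u)\le1/M(u)$ with respect to $\Pi$, and its $u$-marginal is the prior. By (9.1), we may take $\Lambda=B_0$. Passing to the $x$-marginal does not increase the $\chi^2$-divergence, so the same value serves for the Gibbs sampler. Theorem 3.2 now gives (4.1). $\square$

### 9.2 Unknown Variance

*Proof of Corollary 4.2.* Use the variables $x=\beta/\sigma$ and $s=1/\sigma$, as in [LZ24]. After integrating out $s$, the posterior of $x$ has the form (1.1), with

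$$
e^{-G(x)}=\int_0^\infty e^{-|sy-Ax|^2/2}\,p(s)\,ds,\qquad p(s)\propto s^{n+2a_0-1}e^{-b_0s^2},
$$

where $p$ is a probability density. Thus $G\ge0$. The integrand is jointly log-concave, so $G$ is convex [Pre73].

The law of $\tau$ given $(\beta,\sigma)$ depends only on $x$. The $x$-component of the two-block sampler is therefore the chain $P$.

Now let $M(u)=\mathbb E_0[e^{-G(x)}\mid u]$. The symmetry argument of Section 9.1, applied for each $s$, gives

$$
M(u)\ge\Big(1+\frac{|y|^2}{2b_0}\Big)^{-(a_0+n/2)}\det(\mathrm{Id}+\operatorname{diag}(\tau)A^\top A)^{-1/2}.
$$

So (9.1) holds again. We have $Z=\mathbb E_0M\le1$, and the initial density with respect to $\Pi$ is $Z/M(u)$. As before, $B\le B_0$ and we may take $\Lambda=B_0$.

Once $x$ is within $\epsilon$ of its target in total variation, one more iteration brings $(\beta,\sigma)$ within $\epsilon$ of the posterior. $\square$

### 9.3 The Lower Bound

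*Proof of Proposition 2.3.* Corollary 4.1 gives $I\le2R+\frac12\log(1+4/R)\le3R$.

Put $s=x_1+x_2$ and $w=x_1-x_2$, so that $|x_1|+|x_2|=\max(|s|,|w|)$. The density of $s$ is proportional to $(1+|s|)e^{-|s|-(s-2R)^2/(2R)}$. Integration by parts gives

$$
\mathbb E\frac{s-2R}R=-\mathbb E\frac s{1+|s|}\ge-1.
$$

Hence $m:=\mathbb E|s|\ge R$.

Given $s$, the variable $w$ is symmetric. Its absolute value is a mixture of the uniform law on $[0,|s|]$ and $|s|$ plus a standard exponential variable. Therefore

$$
\operatorname{Var}w\ge m^2/3,\qquad\mathbb E(|x_1|+|x_2|)\le m+1.
$$

The density (8.1) gives $\mathbb E[u_i^2\mid x]=|x_i|+1$ and $\mathbb E[v_i^2\mid x]=|x_i|$. The function $w=u_1v_1-u_2v_2$ is in the domain of $\mathcal E$, because $\Pi$ has Gaussian tails. By Lemma 8.3,

$$
\mathcal E_P(w)\le\mathcal E(w)=\sum_{i=1}^2\mathbb E(u_i^2+v_i^2)\le2m+4.
$$

Both spectral gaps are thus at most $3(2m+4)/m^2\le18/R$. $\square$

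## Appendix A: A One-Dimensional Transport Inequality

Entropy alone does not control the cost $c$. Translating the Laplace law by a small $\delta$ has entropy of order $\delta^2$, but cost of order $\delta^2\log(1/\delta)$. The next lemma charges the excess to sign changes.

**Lemma A.1.** *Let $z$ have density $m(z)=e^{-|z|}/2$. Let $T,\widetilde T$ be $C^1$ bijections of $\mathbb R$ with positive derivatives, and let $p,\widetilde p$ be the laws of $T(z),\widetilde T(z)$. Put*

$$
K=\mathrm{KL}(p\|m)+\mathrm{KL}(\widetilde p\|m),\qquad J=\mathbb E\big[\min(|T|,|\widetilde T|)\,\mathbf 1\{T\widetilde T<0\}\big].
$$

*Then, for every $d\ge1$,*

$$
\mathbb E\,c(T,\widetilde T)\le C\,(K+J\log2d+1/d).
$$

*Proof.* We may assume $0<K<\infty$. The entropy inequality, with $\mathbb Ee^{|z|/2}=2$, gives $\mathbb E(|T|+|\widetilde T|)\le2K+4\log2$. This proves the claim when $K$ exceeds any fixed constant. We therefore assume that $K$ is below a small universal constant.

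**Step 1: The maps are close to translations.** For Borel $g\ge0$, Tonelli's theorem gives $\mathbb E|\int_0^zg|=\mathbb Eg(z)$. In particular, $\mathbb ET'=\mathbb E[\operatorname{sign}(z)T]$. Using $p(T)T'=m$ and $\mathbb E|z|=1$, we obtain the identity behind Talagrand's inequality for the Laplace law [Tal96]:

$$
\mathrm{KL}(p\|m)=\mathbb E\big[|T|-|z|-\log T'\big]=2\,\mathbb E\big[|T|\mathbf 1\{zT<0\}\big]+\mathbb E\big[T'-1-\log T'\big]. \tag{A.1}
$$

Let $N(s)=\min(s^2,|s|)$ and $Q(z)=|\int_0^zN(T'-1)|$. For $s>-1$ we have $s-\log(1+s)\ge N(s)/4$. Hence $\mathbb EQ\le4K$, and $Q\le8eK$ on $[-1,1]$.

Put $a=T(0)$. Split the integral of $T'-1$ according to whether $|T'-1|\le1$, and apply Cauchy–Schwarz to the first part. This gives

$$
|T(z)-z-a|\le\sqrt{|z|Q(z)}+Q(z). \tag{A.2}
$$

On $[-1,1]$ the right side is at most $C_1\sqrt K$, with $C_1$ universal.

We claim that $|a|\le C\sqrt K$. By symmetry assume $a>0$, and let $b=\min(a,1)$. Either $b\le4C_1\sqrt K$, or $T\ge b/2$ on $[-b/4,0)$. In the latter case, (A.1) gives $K\ge b^2/(8e)$. In both cases $b\le C\sqrt K<1$, which proves the claim.

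The same bounds hold for $\widetilde T$, with $\widetilde a=\widetilde T(0)$. So there is a universal $C_2\ge1$ such that, with $r=C_2\sqrt K\le1$,

$$
|T(z)-z|\le r/2\quad\text{and}\quad|\widetilde T(z)-z|\le r/2\qquad\text{on }[-1,1].
$$

In particular, $\delta:=|a-\widetilde a|\le r$.

**Step 2: The cost in three regions.** For $|z|\le r$ we have $c(T,\widetilde T)\le|T-\widetilde T|\le r$. This region contributes at most $r^2\le CK$.

For $r<|z|\le1$ we have $|T|+|\widetilde T|\ge|z|$. Also, (A.2) gives $|T-\widetilde T|\le\delta+C\sqrt{K|z|}$. This region contributes at most $C(\delta^2\log(1/K)+K)$.

For $|z|>1$, let $\xi(s)=\operatorname{sign}(s)\sqrt{|s|}$. For $s\ne s'$, the ratio $(\xi(s)-\xi(s'))^2/c(s,s')$ lies in $[\frac12,2]$. Therefore

$$
c(T,\widetilde T)\le8c(z,T)+8c(z,\widetilde T).
$$

By (A.2), either $|T-z|\le2Q$ or $|T-z|\le2(|a|+\sqrt{|z|Q})$. Since $c(z,T)\le\min\{|T-z|,(T-z)^2/|z|\}$, both cases give $c(z,T)\le8a^2+8Q$. The same holds for $\widetilde T$, so this region contributes at most $CK$.

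Altogether,

$$
\mathbb E\,c(T,\widetilde T)\le C\big(K+\delta^2\log(1/K)\big). \tag{A.3}
$$

**Step 3: A relative shift forces sign changes.** On $[-r,r]$, the right side of (A.2) is at most $\eta:=CK^{3/4}$ for both maps. Suppose that $\delta\ge8\eta$ and, by symmetry, that $a>\widetilde a$.

The interval $|z+(a+\widetilde a)/2|\le\delta/4$ lies in $[-r,r]$. On it, $T\ge\delta/8$ and $\widetilde T\le-\delta/8$. Hence $J\ge\delta^2/(32e)$. Including the case $\delta<8\eta$, we have

$$
\delta^2\le C(J+K^{3/2}). \tag{A.4}
$$

If $K\ge(2d)^{-2}$, then (A.4) gives $\delta^2\log(1/K)\le C(J\log2d+K)$. Otherwise, $\delta\le r$ gives

$$
\delta^2\log(1/K)\le CK\log(1/K)\le C\sqrt K\le C/d.
$$

Substituting either bound into (A.3) completes the proof. $\square$
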